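# On IPW-based estimation of conditional average treatment effects: the limit laws and uniform confidence bands

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse probability weighting (IPW) estimator of a conditional average treatment effect, with a propensity score fitted on a few linear indices, is known to have one of two normal limits. Which one applies depends on whether the conditioning covariates are among the indices. We replace this dichotomy by a single asymptotically linear representation. It is uniform in the evaluation point and the index matrix, leaves the ratio of the two bandwidths free, and needs no smoothness of the outcome regressions or of the joint covariate density. We compute the limiting variances, which form a continuum containing the two known values. A multiplier bootstrap gives simultaneous confidence bands that are asymptotically exact in all these regimes. With $l$ conditioning covariates, $r\ge2$ indices estimated at the root-$n$ rate and an effect of smoothness $\gamma$, a corrected estimator gives bands of optimal width, up to logarithms, once the propensity score has smoothness above $r\gamma/(2\gamma+l)$. This threshold cannot be lowered.

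## 1. Introduction

Consider a binary treatment $D$, potential outcomes $Y(0),Y(1)$, and the observed outcome $Y=Y(D)$. We assume unconfoundedness (Rosenbaum and Rubin, 1983) given $X=(Z^\top,U^\top)^\top\in\mathbb R^k$, where $Z\in\mathbb R^l$ and $k>l$ is fixed. The target is the conditional average treatment effect (CATE)
$$\tau(z)=E\{Y(1)-Y(0)\mid Z=z\}.$$

Abrevaya et al. (2015) estimated $\tau$ by smoothing inverse probability weighted outcomes over $Z$ with a bandwidth $h$. Zhou and Zhu (2020) studied the case where the propensity score has the form $p(X)=q(V^\top X)$, with $V$ an unknown $k\times r$ orthonormal matrix. They fit $q$ with a kernel of order $s_2$ and a bandwidth $b$ such that
$$\frac{\log n}{nb^{r+s_2}}\to0,\qquad \frac{b^{2s_2}}{h^{2s_2+l}}\to0,\qquad nh^lb^{2s_2}\to0. \tag{1}$$
Their main theorem gives two pointwise normal limits at the rate $\sqrt{nh^l}$. If all coordinates of $Z$ are among the indices $V^\top X$, the variance is a value $\Sigma_S^*$. If only $t<l$ of them are, and $s_2\{2-l/(l-t)\}+l>0$, it is the variance $\Sigma_O\ge\Sigma_S^*$ of the estimator that uses the true score. They leave uniform confidence bands as an open problem.

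The existing bands for $\tau$ that we know of rest on augmented IPW scores. Lee et al. (2017) and Baybutt and Navjeevan (2023) use parametric or sparse working models. Semenova and Chernozhukov (2021) and Fan et al. (2022) allow flexible fits, but require the product of the propensity and outcome regression errors to be small. Ye et al. (2020) give pointwise asymptotics for doubly robust estimators. The balancing estimator of Wang et al. (2021) and the matching estimator of Wu et al. (2025) need smooth outcome regressions. The minimax theory of Kennedy et al. (2024), Hou and Li (2026) and Liu and Neykov (2026) concerns the effect given all of $X$.

This paper strengthens the theorem of Zhou and Zhu in four respects.

First, one representation holds for every $V$ and every ratio $b/h$, uniformly in $z$ and along arbitrary sequences of distributions. The side condition on $t$ and the middle condition in (1) disappear. The outcome regressions may be any bounded measurable functions.

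Second, we identify the limiting variance in every regime. Let $\theta$ be the sine of the largest angle between a linear combination of $Z$ and the index space. The variance is $\Sigma_O$ if $(b+\theta)/h\to\infty$ and $\Sigma_S^*$ if $(b+\theta)/h\to0$. In between it is an explicit Fourier integral, which can be smaller than both.

Third, we solve the open problem on bands. The band is asymptotically exact in all regimes. It uses no outcome regression and no decision on whether $Z$ is among the indices.

Fourth, a correction of the inverse weights brings the required smoothness of $q$ down to the minimal level when $r\ge2$. For example, take a scalar $Z$, a twice differentiable $\tau$ and $r\ge2$. Then (1) has no solution, however smooth $q$ is, while our band needs only smoothness above $2r/5$.

Section 2 defines the estimators and states the results, and Section 3 concludes. The conditions are listed in Appendix A and the proofs are in Appendix B.

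## 2. Estimation procedure and asymptotic properties

### 2.1. Preliminaries

We observe independent copies $W_1,\dots,W_n$ of $W=(X,D,Y)$. The law of $W$, including $V$, may depend on $n$. A sequence is called *negligible* if it is $o(\log^{-A}n)$ for every $A$. Write $S=V^\top X$, $m_j(X)=E\{Y(j)\mid X\}$ and $\varepsilon=D-p(X)$, and put
$$\psi=\frac{DY}{p(X)}-\frac{(1-D)Y}{1-p(X)},\qquad g(X)=\frac{m_1(X)}{p(X)}+\frac{m_0(X)}{1-p(X)}.$$
Let $f$ be the density of $Z$, $K_h=h^{-l}K(\cdot/h)$ a kernel, and $\mathcal I$ a compact subset of the interior of the support of $Z$. The oracle variance is
$$\Sigma_O=\|K\|_2^2\,\sigma_O^2(z)/f(z),\qquad \sigma_O^2(z)=\operatorname{Var}(\psi\mid Z=z).$$

### 2.2. Semiparametric estimators of the CATE

Kernels of high order lose their bias reduction near the boundary of the support of $S$. We therefore fit $q$ by local polynomials. Let $\rho(v)$ be the vector of monomials of degree at most $d$ in $v\in\mathbb R^r$, with first entry $1$, and let $H\ge0$ be a radial kernel.

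For a $k\times r$ matrix $B$, let $b_i$ be the larger of $b$ and the $L$-th smallest of the distances $|B^\top(X_j-X_i)|$, $j\ne i$, where $L=\lceil\log^5n\rceil$. Thus only windows with very few points are enlarged. Put $v_{ij}=B^\top(X_j-X_i)/b_i$.

Split $\{1,\dots,n\}$ into fixed folds $J_1,\dots,J_M$ whose sizes differ by at most one. Set $w_{ii}=0$ and
$$w_{ij}=\rho(0)^\top\Big\{\sum_{j'\in J_\nu\setminus\{i\}}(H\rho\rho^\top)(v_{ij'})\Big\}^{-1}(H\rho)(v_{ij}),\qquad j\in J_\nu\setminus\{i\},$$
using a generalized inverse if necessary. Let $\hat q_{i\nu}$ be $\sum_{j\in J_\nu}w_{ij}D_j$ clipped to $[c_0,1-c_0]$. With $B=\hat V$, an estimator of $V$, define
$$\hat\tau(z)=\frac{\sum_iK_h(Z_i-z)\hat\psi_i}{\sum_iK_h(Z_i-z)},$$
$$\hat\psi_i=D_iY_i\,\Omega(\hat q_{i1},\dots,\hat q_{iM})-(1-D_i)Y_i\,\Omega(1-\hat q_{i1},\dots,1-\hat q_{iM}).$$
We consider two versions.

- **IPW-S:** $M=1$ and $\Omega(t)=1/t$. For $d=0$ this is the estimator of Zhou and Zhu, apart from the enlarged windows.
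- **IPW-D:** $M=\lceil\log^2n\rceil$ and $\displaystyle\Omega(t_1,\dots,t_M)=(M+1)\int_0^1\prod_{\nu=1}^M(1-ut_\nu)\,du$.

The second $\Omega$ is multilinear, and $\Omega(p,\dots,p)=\{1-(1-p)^{M+1}\}/p$. It therefore removes the nonlinearity bias of the reciprocal, a type of bias discussed by Cattaneo and Jansson (2018). Removing bias with products of independent estimates is a known device; see Robins et al. (2008) and Koltchinskii and Li (2023).

### 2.3. Asymptotic properties

Put $\kappa_z(Z)=K_h(Z-z)/EK_h(Z-z)$, and define the population weights
$$Q_t(x)=E\,(H\rho\rho^\top)\Big(\frac{S-V^\top x}{t}\Big),\qquad w(x,x')=\rho(0)^\top Q_b(x)^{-1}(H\rho)\Big(\frac{V^\top(x'-x)}{b}\Big).$$
The influence function is
$$\phi_z(W)=\kappa_z(Z)\{\psi-\tau(Z)\}-a_z(X)\,\varepsilon,\qquad a_z(x')=E\{\kappa_z(Z)g(X)w(X,x')\}.$$
It has mean zero, and we write $s_z^2=E\phi_z^2$. The function $a_z$ is the part of $\kappa_zg$ that can be seen through the indices at resolution $b$.

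Let $\alpha$ and $\gamma$ be the smoothness orders of $q$ and $\tau$, and let $\delta$ bound the error of $\hat V$. Define
$$\mathcal B_n=h^\gamma+b^\alpha+\delta^{\alpha\wedge1}+\frac{\chi}{nb^r},$$
where $\chi=1$ for IPW-S and $\chi=0$ for IPW-D.

**Theorem 1.** *Assume (C1)–(C6). There is a negligible sequence $\eta_n$ such that the following statements hold for both estimators.*

*(1) For each $z\in\mathcal I$,*
$$\hat\tau(z)-\tau(z)=\frac1n\sum_{i=1}^n\phi_z(W_i)+O_p\Big(\mathcal B_n+\frac{\eta_n}{\sqrt{nh^l}}\Big).\tag{2}$$
*Moreover $s_z^2\asymp h^{-l}$. If $\sqrt{nh^l}\,\mathcal B_n\to0$, then $\sqrt n\{\hat\tau(z)-\tau(z)\}/s_z\to N(0,1)$ in distribution.*

*(2) Under (C3′), the remainder bound in (2) holds uniformly over $z\in\mathcal I$.*

**Remark 1.** With $s_2=\alpha$, the first and last conditions in (1) imply $\sqrt{nh^l}\{b^\alpha+1/(nb^r)\}\to0$. A root-$n$ estimator of $V$ is allowed but not required, and it may be computed from the same sample. In minor respects our conditions are stronger than those of Zhou and Zhu: we use slightly more than two moments, a compactly supported $K$, interior points $z$, and logarithmic margins in the bandwidth conditions. Taking $V$ to select coordinates of $X$ covers the nonparametric estimator IPW-N.

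To describe the limit of $s_z^2$, write $Z=\Pi X$ and
$$\Theta=\Pi(I_k-VV^\top),\qquad\theta=\|\Theta\|.$$
Thus $\theta=0$ exactly when $Z$ is a linear function of $S$. Unlike a count of shared coordinates, $\theta$ does not depend on the basis of the index space.

The equivalent kernel $H^*(v)=\rho(0)^\top(\int H\rho\rho^\top)^{-1}(H\rho)(v)$ is radial. Put $\mu(t)=\int\cos(tv_1)H^*(v)\,dv$, and let $K^{\rm ft}$ be the Fourier transform of $K$. For a law with $\theta=0$, define
$$\mathcal G(\xi)=E\Big[p(X)\{1-p(X)\}\,\big|E\{g(X)e^{\mathrm i\xi^\top X}\mid S\}\big|^2\;\Big|\;Z=z\Big],\qquad\xi\in\mathbb R^k.$$
The conditional expectations are computed by integrating the density of $X$ over the relevant affine slices. In this notation $\Sigma_S^*=\|K\|_2^2\{\sigma_O^2(z)-\mathcal G(0)\}/f(z)$.

**Theorem 2.** *Assume (C1)–(C7), and evaluate the limits below under the limit law in (C7).*

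*(1) If $(b+\theta)/h\to\infty$, then $h^ls_z^2\to\Sigma_O$.*

*(2) If $b/h\to\lambda\in[0,\infty)$ and $\Theta/h\to\Gamma$, then $h^ls_z^2$ converges to*
$$\Sigma_{\lambda,\Gamma}=\Sigma_O-\frac1{(2\pi)^lf(z)}\int_{\mathbb R^l}|K^{\rm ft}(\omega)|^2\,\big\{2\mu(\lambda|\omega|)-\mu(\lambda|\omega|)^2\big\}\,\mathcal G(\Gamma^\top\omega)\,d\omega.\tag{3}$$

*If also $\sqrt{nh^l}\,\mathcal B_n\to0$, these are the variances of the limiting normal laws of $\sqrt{nh^l}\{\hat\tau(z)-\tau(z)\}$.*

Every sequence has a subsequence in one of the two cases, so the list of limits is complete. Since $\mu(0)=1$, we have $\Sigma_{0,0}=\Sigma_S^*$.

### 2.4. Uniform confidence bands

The parameters $\lambda$ and $\Gamma$ need not be estimated. In the spirit of the variance estimator of Newey (1994), we estimate $\phi_z$ directly from the first-stage weights. Put $\bar w_{ij}=w_{ij}/M$, $\bar q_i=M^{-1}\sum_\nu\hat q_{i\nu}$, and
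$$\hat\kappa_{iz}=\frac{K_h(Z_i-z)}{n^{-1}\sum_jK_h(Z_j-z)},\qquad \hat G_i=\frac{D_iY_i}{\bar q_i^2}+\frac{(1-D_i)Y_i}{(1-\bar q_i)^2}.$$
The band is constructed as follows.

**Step 1.** Compute
$$\hat\phi_{jz}=\hat\kappa_{jz}\{\hat\psi_j-\hat\tau(z)\}-(D_j-\bar q_j)\sum_i\hat\kappa_{iz}\hat G_i\bar w_{ij},\qquad\hat s_z^2=\frac1n\sum_j\hat\phi_{jz}^2.$$

**Step 2.** Draw independent standard normal variables $\zeta_j$. Let $\hat c$ be the $(1-\varsigma)$ quantile, given the data, of
$$T_n^*=\sup_{z\in\mathcal I}\Big|n^{-1/2}\sum_j\zeta_j\hat\phi_{jz}\Big|\Big/\hat s_z.$$

**Step 3.** Report $\hat\tau(z)\pm\hat c\,\hat s_z/\sqrt n$.

**Theorem 3.** *Assume (C1)–(C6), (C3′) and $\sqrt{nh^l\log n}\,\mathcal B_n\to0$. Then $\sup_{z\in\mathcal I}|\hat s_z/s_z-1|\to0$ in probability, and*
$$P\big\{|\hat\tau(z)-\tau(z)|\le\hat c\,\hat s_z/\sqrt n\ \text{ for all }z\in\mathcal I\big\}\to1-\varsigma.$$
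*The maximal width of the band is $O_p(\sqrt{\log n/(nh^l)})$.*

The sequence of laws is arbitrary. Hence the coverage converges uniformly over any class on which the conditions hold uniformly.

**Corollary 1.** *Assume (C1)–(C4) and (C3′). Let $\bar r=\max(r,2)$ if $\hat V-V=O_p(n^{-1/2})$, and $\bar r=r$ if $V$ is known. If*
$$\alpha>\frac{\bar r\gamma}{2\gamma+l},$$
*then Theorem 3 applies to IPW-D with $h=(n\log^2n)^{-1/(2\gamma+l)}$ and $b=n^{-1/\bar r}e^{\sqrt{\log n}}$. The width is at most $n^{-\gamma/(2\gamma+l)}$ times a power of $\log n$.*

This choice of $b$ does not depend on $\alpha$. Up to logarithms, the width is the minimax rate of regression on $Z$. The next result adapts the mixture construction of Robins et al. (2009) to show that the condition on $\alpha$ is needed.

**Proposition 1.** *Let $k\ge l+r$, $z\in\mathcal I$ and $\alpha<r\gamma/(2\gamma+l)$. There is a class of laws satisfying (C1)–(C3) and (C3′), with known $V$ and uniform $X$, on which every estimator of $\tau(z)$ has, with worst-case probability at least $1/4$, an error of at least*
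$$c\,n^{-2/(2+l/\gamma+r/\alpha)}.$$
*This is polynomially larger than $n^{-\gamma/(2\gamma+l)}$.*

**Remark 2.** Condition (C3) gives no rate for estimating $m_0$ and $m_1$. A product-rate argument then needs the propensity error $n^{-\alpha/(2\alpha+r)}$ itself to be smaller than $n^{-\gamma/(2\gamma+l)}$, that is, $\alpha>r\gamma/l$. For $\gamma=2$, $l=1$ and $r\ge2$, this is $\alpha>2r$, against $\alpha>2r/5$ in Corollary 1. When the outcome regressions can be estimated well, augmentation remains attractive because it can give a smaller variance.

### 2.5. Consequences for estimation efficiency

Let $K_\lambda(t)=\int K(t+\lambda\Pi Vv)H^*(v)\,dv$ for finite $\lambda$, and let $K_\infty=0$.

**Corollary 2.** *Let the law be fixed, and assume (C1)–(C7) and $\sqrt{nh^l}\,\mathcal B_n\to0$.*

*Case 1. If $\theta>0$, the asymptotic variance is $\Sigma_O$, whatever the ratio $b/h$.*

*Case 2. If $\theta=0$ and $b/h\to\lambda\in[0,\infty]$, it is*
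$$\Sigma_S^*+\mathcal G(0)\,\|K-K_\lambda\|_2^2/f(z).$$
*When $\mathcal G(0)>0$, this equals $\Sigma_S^*$ if and only if $\lambda=0$.*

**Remark 3.** Let $X$ be uniform on $[-1,1]^2$ and $V=(\cos\vartheta_n,\sin\vartheta_n)^\top$, with $q$ smooth and $b/h\to0$.

(a) Take $\vartheta_n=h$, $Y(0)=0$ and $m_1=p(X)U$. Then $g=U$ and $\Gamma=(0,-1)$. Hence $\mathcal G(0)=0$, while $\mathcal G(\Gamma^\top\omega)>0$ for small $\omega\ne0$. By (3), $\Sigma_{0,\Gamma}<\Sigma_S^*=\Sigma_O$. A slightly tilted index can thus be more efficient than either case of the dichotomy.

(b) If $\vartheta_n\to0$ and $\vartheta_n/h\to\infty$, the index approaches $Z$, yet the variance is $\Sigma_O$. Adding a large constant to both potential outcomes leaves $\Sigma_S^*$ unchanged and makes $\Sigma_O$ arbitrarily large. An interval that uses $\Sigma_S^*$ because $Z$ is approximately an index can therefore have coverage arbitrarily close to zero. Theorem 3 covers such sequences.

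## 3. Conclusion

We have obtained one expansion of the IPW estimator of the CATE that covers all positions of the index space and all bandwidth ratios. It gives the limiting variances and a confidence band that is valid across them.

As in Zhou and Zhu (2020), $k$ and $r$ are fixed, and the accuracy of $\hat V$ is assumed rather than derived. For $r=1$ with a root-$n$ index estimator, a factor of two separates the sufficient smoothness in Corollary 1 from the necessary smoothness in Proposition 1. The results are asymptotic, and we have not examined finite-sample performance.

## Appendix A. Technical conditions

The support, the kernels and all constants are independent of $n$.

**(C1)** $(Y(0),Y(1))\perp D\mid X$, and $2c_0\le p(X)=q(V^\top X)\le1-2c_0$. The function $q$ lies in a fixed Hölder ball of order $\alpha>0$ on $\mathbb R^r$.

**(C2)** The support $\mathcal X=\mathcal Z\times\mathcal U$ of $X$ is a product of compact intervals. On it, the density $f_X$ is bounded away from zero and infinity. The functions $f$ and $\tau$ lie in a fixed Hölder ball of order $\gamma>0$ on $\mathcal Z$.

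**(C3)** $E\{|Y(j)|^{2+c_1}\mid X\}\le C$ for $j=0,1$ and some $c_1>0$. Also $\operatorname{Var}\{\psi-g(X)\varepsilon\mid Z\}\ge c>0$.

**(C3′)** $E\{\exp(|Y(j)|/C)\mid X\}\le C$ for $j=0,1$.

**(C4)** $K$ is Lipschitz, vanishes outside the unit ball, integrates to one, and has vanishing moments of orders $1,\dots,\lceil\gamma\rceil-1$. The kernel $H$ is Lipschitz, radial, positive on the open unit ball and zero elsewhere. The degree satisfies $d\ge\lceil\alpha\rceil-1$.

**(C5)** $h$, $b$, $1/(nh^l)$ and $1/(nb^r)$ are negligible.

**(C6)** $P(\|\hat V-V\|\le\delta)\to1$, where $\delta$ is deterministic and $\delta/b$ is negligible. This may hold after rotating $\hat V$, which does not change the estimators.

**(C7)** There is a limit law satisfying (C1)–(C3), with index matrix $V_0$, such that $V\to V_0$ and $f_X,p$ converge uniformly to their continuous counterparts. For every $z_n\to z$ and almost every $u$, the first two conditional moments of $Y(0)$ and $Y(1)$ at $X=(z_n,u)$ converge to those of the limit law at $(z,u)$.

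For a fixed law, (C7) is only a continuity assumption. It is used only in Theorem 2 and its consequences.

## Appendix B. Proofs

Write $N=nb^r$ and $\epsilon_n=(nh^l)^{-1/2}$, and let $\mathbb P_n$ denote the sample mean. The symbol $\eta$ stands for a deterministic negligible sequence that may change from line to line. It absorbs powers of $\log n$.

A bound holds *w.o.p.* (with overwhelming probability) if, for every $A$, its constants can be chosen so that it fails with probability $O(n^{-A})$. Polynomially many such bounds may be combined.

Besides the inequalities of Hoeffding and Bernstein and the Schur test, we use three facts.

**(T1)** If $0\le\varphi\le C$, then $\mathbb P_n\varphi\le2E\varphi+C\log n/n$ w.o.p. This follows from Bernstein's inequality.

**(T2)** For independent $\xi_i$, w.o.p.,
$$\Big|\sum_i(\xi_i-E\xi_i)\Big|^2\le C\log n\sum_i(\xi_i^2+E\xi_i^2).$$
To see this, put $v^2=\sum E\xi_i^2$ and take an independent copy $\xi'$. With probability at least $1/2$, both $|\sum(\xi_i'-E\xi_i)|$ and $\|\xi'\|_2$ are at most $2v$. By symmetry and Hoeffding's inequality, $|\sum(\xi_i-\xi_i')|>t\|\xi-\xi'\|_2$ has probability at most $2e^{-t^2/2}$. Hence $|\sum(\xi_i-E\xi_i)|>2v+t(\|\xi\|_2+2v)$ has probability at most $4e^{-t^2/2}$.

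**(T3)** Let $R$ be a function of independent binary variables, and let $\nabla_jR$ be its change when the $j$-th variable goes from $0$ to $1$. Then, for $m\ge2$,
$$\|R-ER\|_{L^m}\le C\sqrt m\,\Big\|\Big\{\sum_j(\nabla_jR)^2\Big\}^{1/2}\Big\|_{L^m}.$$
See Theorem 2 of Boucheron et al. (2005).

### B.1. Geometry of the indices

The density of $S$ need not be smooth or bounded below. We work instead with $F_t(x)=P(|S-V^\top x|\le t)$.

**Lemma 1.** *Uniformly in $V$, $x\in\mathcal X$ and $0<t\le4\operatorname{diam}\mathcal X$:*

*(a) $F_{2t}(x)\le CF_t(x)$;*

*(b) the eigenvalues of $Q_t(x)$ lie between $cF_t(x)$ and $CF_t(x)$;*

*(c) $E\{1/F_t(X)\mid Z=z'\}\le Ct^{-r}$ for all $z'$ in a fixed neighbourhood of $\mathcal I$.*

*Proof.* Let $\mathcal C_t=\{x'\in\mathcal X:|V^\top(x'-x)|\le t\}$. It is convex, and its volume is comparable to $F_t(x)$. The homothety with centre $x$ and ratio $1/2$ maps $\mathcal C_{2t}$ into $\mathcal C_t$, which proves (a).

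For (b), the upper bound is clear. For a unit vector $\mathbf u$, put $\pi(x')=\mathbf u^\top\rho(V^\top(x'-x)/t)$. By John's ellipsoid theorem, affine invariance and the equivalence of norms on polynomials, the mean of $\pi^2$ over $\mathcal C_{t/2}$ is at least $c\sup_{\mathcal C_{t/2}}\pi^2$.

The set $\mathcal C_{t/2}$ contains a copy of $\mathcal X$ shrunk towards $x$ by a factor $ct$, and hence a ball of radius $ct$. The map $x'\mapsto V^\top(x'-x)/t$ sends this ball onto a ball of radius $c$ inside the unit ball. So the supremum is at least $c$. Since $H\ge c$ on $\{|v|\le1/2\}$, part (a) completes the proof of (b).

For (c), partition $V^\top\mathcal X$ into $O(t^{-r})$ cells of diameter at most $t$. This gives $E\{1/F_t(X)\}\le Ct^{-r}$. There is a fixed $e>0$ such that, for $z'$ near $\mathcal I$ and any $z''\in\mathcal Z$, we can write $z'=ez''+(1-e)z'''$ with $z'''\in\mathcal Z$. The homothety with centre $(z''',u)$ and ratio $e$ maps $\mathcal X$ into itself and $(z'',u)$ to $(z',u)$. Therefore $F_t(z',u)\ge cF_t(z'',u)$. Take reciprocals and integrate over $(z'',u)$. ∎

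By (b),
$$|w(x,x')|\le C\,1\{|V^\top(x'-x)|\le b\}/F_b(x).$$
By (a), $F_b(x)\asymp F_b(x')$ wherever $w(x,x')\ne0$. Thus both $E|w(X,x')|$ and $E|w(x,X)|$ are bounded. The operator $\mathcal T\varphi(x')=E\{\varphi(X)w(X,x')\}$ is therefore bounded on $L^1$, $L^2$ and $L^\infty$. In particular, $a_z=\mathcal T(\kappa_zg)$ satisfies $|a_z|\le Ch^{-l}$ and $E|a_z|\le C$.

Define the sparse set and a population radius by
$$\mathcal S=\{x:nF_b(x)<\sqrt N\},\qquad \bar b(x)=\inf\{t\ge b:nF_t(x)\ge3L\}.$$
By (c), Markov's inequality and the comparability just noted, $E\{(|\kappa_z|+|a_z|)1_{\mathcal S}\}\le CN^{-1/2}$. Then (T1) gives, w.o.p.,
$$\mathbb P_n|\kappa_z|\le C,\quad\mathbb P_n(\kappa_z^2+a_z^2)\le Ch^{-l},\quad\mathbb P_n\{(\kappa_z^2+a_z^2)1_{\mathcal S}\}\le\eta h^{-l}.\tag{4}$$

Part (c) also gives $P\{\bar b(X)>t\mid Z=z'\}\le CL/(nt^r)$ for $t\ge b$. Integrating, $E\{\bar b(X)^\alpha\mid Z=z'\}\le Cb^\alpha+CL\log n/n$. So by (T1), w.o.p.,
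$$\mathbb P_n(|\kappa_z|\bar b^\alpha)\le Cb^\alpha+\eta\epsilon_n,\qquad\mathbb P_n\big[|\kappa_z|\min\{1,(nF_b)^{-1}\}\big]\le C/N+\eta\epsilon_n.\tag{5}$$

### B.2. The first-stage weights

Put $n_i=nF_{b_i}(X_i)$, $I_{ij}=1\{|S_j-S_i|\le2b_i\}$ and $p_i=p(X_i)$.

**Lemma 2.** *W.o.p., simultaneously for all $B$ with $\|B-V\|\le\delta$ and all $i,j,\nu$:*

*(a) $b_i\le2\bar b(X_i)$ and $n_i\ge c\max\{L,nF_b(X_i)\}$. If $X_i\notin\mathcal S$, then $b_i=b$.*

*(b) $|\bar w_{ij}|\le CI_{ij}/n_i$ and $\sum_{j\in J_\nu}|w_{ij}|\le C$. The matrix $(I_{ij}/n_i)$ has row sums at most $C$ and column sums at most $C\log n$.*

*(c) If $X_i\notin\mathcal S$ and $j\ne i$, then $|\bar w_{ij}-w(X_i,X_j)/n|\le\eta I_{ij}/n_i$.*

*(d) $|\sum_{j\in J_\nu}w_{ij}p_j-p_i|\le\beta_i:=C\{\bar b(X_i)^\alpha+\delta^{\alpha\wedge1}\}$.*

*Proof.* Condition on $X_i$ and apply Bernstein's inequality on a grid of radii of polynomial size. Monotonicity, Lipschitz continuity and Lemma 1(a) extend the bounds to all $t\in[b,4\operatorname{diam}\mathcal X]$. W.o.p., for all $i,\nu,t$, with $F=F_t(X_i)$,
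$$\#\{j\in J_\nu:|S_j-S_i|\le t\}\le C(nF/M+\log n),\tag{6}$$
$$\Big\|\sum_{j\in J_\nu\setminus\{i\}}(H\rho\rho^\top)\Big(\frac{S_j-S_i}t\Big)-\frac nMQ_t(X_i)\Big\|\le C\Big(\sqrt{\frac{nF\log n}M}+\log n\Big).\tag{7}$$
Also w.o.p., at least $L$ other points lie within distance $\bar b(X_i)$ of $S_i$. If $X_i\notin\mathcal S$, at least $L$ lie within distance $b/2$, by Lemma 1(a).

Replacing $V$ by $B$ changes all distances by $O(\delta)=o(b)$. This proves the claims about $b_i$. At least $L$ points lie within $2b_i$ of $S_i$, so (6) and $M\log n=o(L)$ give $n_i\ge cL$. This proves (a).

The same replacement changes $v_{ij}$ by $O(\delta/b)$, and only indices with $I_{ij}=1$ contribute to the Gram matrix. By (6), (7) and Lemma 1(b), that matrix equals $(n/M)Q_{b_i}(X_i)$ up to a relative error
$$O\big(\delta/b+\sqrt{M\log n/n_i}\big).$$
The error tends to zero, and it is negligible when $X_i\notin\mathcal S$. This proves (c) and all of (b) except the column sums.

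For those we use the cone argument of Stone (1977). Cover $\mathbb R^r$ by boundedly many cones with apex $S_j$ and angular diameter at most $\pi/3$. Within one cone, order the points $S_i$ with $I_{ij}=1$ by their distance from $S_j$. The $m$-th point is within $2b_i$ of all earlier ones, so $m\le Cn_i$ by (6). Summing $1/m$ gives the bound.

Finally, $p_j=q(B^\top X_j)+O(\delta^{\alpha\wedge1})$, and the weights reproduce polynomials of degree $d$ in $B^\top X_j$. A Taylor expansion gives (d). ∎

By the Schur test, $(I_{ij}/n_i)$ and $(|\bar w_{ij}|)$ have operator norm at most $C\sqrt{\log n}$. From now on write $\kappa_i=\kappa_z(Z_i)$.

**Lemma 3.** *Let $G_i=g(X_i)$. Alternatively, assume (C3′) and let $G_i=D_iY_i/p_i^2+(1-D_i)Y_i/(1-p_i)^2$. For each $z\in\mathcal I$ and each $B$ with $\|B-V\|\le\delta$, w.o.p.,*
$$\frac1n\sum_j\Big\{\sum_i\kappa_iG_i\bar w_{ij}-a_z(X_j)\Big\}^2\le\eta h^{-l}.$$

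*Proof.* In both cases $E(G_i\mid X_i)=g(X_i)$ and $E(G_i^2\mid X_i)\le C$, and w.o.p. $\max_i|G_i|\le C\log n$. We make three changes, each with mean square error at most $\eta h^{-l}$.

- Delete the terms with $X_i\in\mathcal S$, using (4) and the operator norm bound.
- Replace the remaining $\bar w_{ij}$ by $w(X_i,X_j)/n$, using Lemma 2(c) and the same bound.
- Replace $a_z$ by $a^\circ=\mathcal T(\kappa_zg1_{\mathcal S^c})$. This uses (T1), $|a_z-a^\circ|\le Ch^{-l}$ and $E|a_z-a^\circ|\le CN^{-1/2}$.

Put $\xi_{ij}=\kappa_iG_i1\{X_i\notin\mathcal S\}w(X_i,X_j)/n$ for $i\ne j$. Given $X_j$, these variables are independent with mean $a^\circ(X_j)/n$. Outside $\mathcal S$ we have $|w|/n\le CN^{-1/2}$. So (T2) gives, w.o.p.,
$$\Big\{\sum_{i\ne j}\xi_{ij}-\frac{n-1}na^\circ(X_j)\Big\}^2\le\frac{C\log^3n}{\sqrt N}\Big\{\sum_{i\ne j}\frac{\kappa_i^2I_{ij}}{n_i}+u(X_j)\Big\},$$
where $u(x')=E\{\kappa_z^2(Z)|w(X,x')|\}$.

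Average over $j$. The first term in braces averages to at most $Ch^{-l}$, by the row sums and (4). So does the second, by (T1), because $u\le Ch^{-2l}$ and $Eu\le Ch^{-l}$. The factor $(n-1)/n$ contributes $O(n^{-2}h^{-2l})$. ∎

### B.3. Proof of Theorem 1

Fix $z$ and a deterministic $B$ with $\|B-V\|\le\delta$. In Steps 1–4 we condition on covariates satisfying (4), (5), Lemma 2, and Lemma 3 with $G_i=g(X_i)$.

*Step 1: the fitted weights.* On $[c_0,1]^M$, both choices of $\Omega$ satisfy
$$|\Omega|\le C,\qquad|\partial_\nu\Omega|\le C/M,\qquad|\partial_\nu\partial_{\nu'}\Omega|\le C/M^2.$$
For IPW-D this follows from $0\le1-ut\le e^{-c_0u}$. On the diagonal, by symmetry and the formula in Section 2.2,
$$\Omega=1/p+O(n^{-2}),\qquad M\partial_\nu\Omega=-1/p^2+O(n^{-2}).$$

Put $u_{i\nu}=\sum_{j\in J_\nu}w_{ij}\varepsilon_j$, $\bar u_i=\sum_j\bar w_{ij}\varepsilon_j$ and $\hat\omega_i=\Omega(\hat q_{i1},\dots,\hat q_{iM})$. Lemma 2 gives $\sum_{j\in J_\nu}w_{ij}^2\le CM/n_i$.

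Let $\Delta_i=\eta+1\{X_i\in\mathcal S\}$, with $\eta\ge N^{-1/2}$ large enough. By Hoeffding's inequality and Lemma 2(d), except with probability $O(e^{-c\log^3n})$,
$$|\hat q_{i\nu}-p_i|\le\Delta_i,\qquad|\hat\omega_i-1/p_i|\le C\Delta_i\qquad\text{for all }i,\nu.\tag{8}$$
On this event, if $X_i\notin\mathcal S$, clipping is inactive even after any single $D_j$ is changed.

With $e_i=Y_i(1)-m_1(X_i)$, write
$$\frac1n\sum_i\kappa_iD_iY_i\Big(\hat\omega_i-\frac1{p_i}\Big)=-\frac1n\sum_i\kappa_i\frac{m_1(X_i)}{p_i}\bar u_i+R_1+R_2,$$
where
$$R_1=\frac1n\sum_i\kappa_iD_ie_i\Big(\hat\omega_i-\frac1{p_i}\Big),\qquad R_2=\frac1n\sum_i\kappa_im_1(X_i)\Big\{D_i\Big(\hat\omega_i-\frac1{p_i}\Big)+\frac{\bar u_i}{p_i}\Big\}.$$

*Step 2: the term $R_1$.* Given also the treatments, the $e_i$ are independent and centred. By (T2) and (8), w.o.p.,
$$R_1^2\le\frac{C\log n}{n^2}\sum_i\kappa_i^2(1+e_i^2)\Delta_i^2.$$
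The right side does not depend on $B$. By (4) and Markov's inequality it is $O_p(\eta\epsilon_n^2)$. Under (C3′) it is at most $\eta\epsilon_n^2$ w.o.p.

*Step 3: the mean of $R_2$.* Since $\hat\omega_i$ does not involve $D_i$,
$$ER_2=\frac1n\sum_i\kappa_im_1(X_i)p_i\,(E\hat\omega_i-1/p_i).$$

For IPW-S, the clipping error is at most a constant times the squared error of the unclipped fit. A Taylor expansion then gives $|E\hat\omega_i-1/p_i|\le C(\beta_i+1/n_i)$.

For IPW-D, independence of the folds and multilinearity give $E\hat\omega_i=\Omega(E\hat q_{i1},\dots,E\hat q_{iM})$. Moreover,
$$|E\hat q_{i\nu}-p_i|\le C\beta_i+O(n^{-2}).$$
This is trivial if $\beta_i\ge c_0/2$. Otherwise clipping requires $|u_{i\nu}|\ge c_0/2$, which has probability at most $2e^{-cL/M}$. Thus $|E\hat\omega_i-1/p_i|\le C\beta_i+O(n^{-2})$.

In both cases (4) and (5) yield $|ER_2|\le C\mathcal B_n+\eta\epsilon_n$.

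*Step 4: the fluctuation of $R_2$.* On the event in (8), Step 1 gives
$$\nabla_j\hat\omega_i=\bar w_{ij}\{-1/p_i^2+O(\Delta_i)\}.$$
For $X_i\in\mathcal S$ this uses only the Lipschitz property of $\Omega$ and of clipping. Hence
$$n|\nabla_jR_2|\le C|\kappa_j|\Delta_j+C\sum_i|\kappa_i|\Delta_i|\bar w_{ij}|+\Big|\sum_i\frac{\kappa_im_1(X_i)}{p_i^2}\bar w_{ij}\varepsilon_i\Big|.$$
By Hoeffding's inequality, except with probability $O(e^{-c\log^3n})$, the square of the last term is at most $\log^3n\sum_i\kappa_i^2\bar w_{ij}^2$ for every $j$. Also $\sum_j\bar w_{ij}^2\le C/n_i\le C\Delta_i$. The operator norm bound and (4) now give
$$\sum_j(\nabla_jR_2)^2\le\frac{C\log^3n}{n^2}\sum_i\kappa_i^2\Delta_i\le\eta\epsilon_n^2.$$
On the exceptional event the left side is at most $n^C$. Apply (T3) with $m=\log n$, and then Markov's inequality. We obtain $|R_2-ER_2|\le\eta\epsilon_n$ w.o.p.

*Step 5: the linear term.* The control arm is handled in the same way. The two linear terms add up to
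$$-\frac1n\sum_j\varepsilon_j\sum_i\kappa_ig(X_i)\bar w_{ij}.$$
By Lemma 3 and Hoeffding's inequality given the covariates, this is $-\mathbb P_n(a_z\varepsilon)+O(\eta\epsilon_n)$ w.o.p.

By (C2) and (C4), $E[\kappa_z\{\tau(Z)-\tau(z)\}]=O(h^\gamma)$. Also $|\tau(Z)-\tau(z)|\le Ch^{\gamma\wedge1}$ on the support of $\kappa_z$. Bernstein's inequality therefore gives, w.o.p.,
$$\mathbb P_n[\kappa_z\{\tau(Z)-\tau(z)\}]=O(h^\gamma+\eta\epsilon_n),\qquad\mathbb P_n\kappa_z=1+O(\epsilon_n\sqrt{\log n}).$$
Next, $\mathbb P_n\phi_z=O_p(\epsilon_n)$. Under (C3′) it is $O(\epsilon_n\log^2n)$ w.o.p. Dividing by $\mathbb P_n\kappa_z$ proves the expansion for fixed $(z,B)$.

*Step 6: uniformity.* Consider the event on which Lemma 2 holds and $\max_i|Y_i|\le n$. Its probability tends to one. On it, the radii, the weights and the sums above are $n^C$-Lipschitz in $(z,B)$, and so is $a_z$. A union bound over a net of polynomial size makes the bounds uniform in $B$, and under (C3′) also in $z$. By (C6) we may take $B=\hat V$.

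*Step 7: normality.* Since $E(\varepsilon\psi\mid X)=p(1-p)g$, the two terms in
$$\phi_z=\kappa_z\{\psi-g\varepsilon-\tau(Z)\}+(\kappa_zg-a_z)\varepsilon$$
are orthogonal. Thus (C3) and the bounds on $a_z$ give $s_z^2\asymp h^{-l}$, uniformly in $z$. Also $E|\phi_z|^{2+c_1}\le Ch^{-l(1+c_1)}$. The Lyapunov ratio is $O\{(nh^l)^{-c_1/2}\}$, which tends to zero. ∎

### B.4. Proofs of Theorem 2 and Corollary 2

We have
$$s_z^2=E[\kappa_z^2\{\psi-\tau(Z)\}^2]+E\{p(1-p)(a_z^2-2\kappa_zga_z)\}.\tag{9}$$
By (C7) and dominated convergence, $h^l$ times the first term tends to $\Sigma_O$.

The operator $\mathcal T$ is uniformly bounded on $L^2$. So replacing $g$ by a function $g^\circ$ in the second term changes $h^l$ times that term by at most $C\{h^lE\kappa_z^2(g-g^\circ)^2\}^{1/2}$, as long as this quantity is bounded.

*Part (1).* Set $g$ to zero where $U$ is within $e$ of the boundary of $\mathcal U$. The cost is $O(\sqrt e)$. On the remaining support of $\kappa_zg$ we have $F_b\ge c_eb^r$. Hence
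$$|a_z(x)|\le C_eh^{-l}b^{-r}\operatorname{vol}\{x'\in\mathcal X:|\Pi x'-z|\le h,\ |V^\top(x'-x)|\le b\}.$$

Choose a unit vector in the row space of $\Pi$ whose distance from the index space is $\theta$. Take orthonormal coordinates whose first $r$ axes span the index space, and in which this vector has entry $\sqrt{1-\theta^2}$ on axis $1$ and $\theta$ on axis $r+1$. (If $r=k$, then $\theta=0$ and the latter axis is not needed.)

The set above lies in a box with $r$ sides of length $2b$ and bounded other sides. It also lies in a slab of width $2h$ normal to the chosen vector. Integrating first along axis $1$ or axis $r+1$ bounds its volume by
$$Cb^r\min\Big\{\frac h{b\sqrt{1-\theta^2}},\frac h\theta\Big\}\le\frac{Cb^rh}{b+\theta}.$$
Since $E|a_z|\le C$, we get $h^lEa_z^2\le C_eh/(b+\theta)\to0$. By Cauchy–Schwarz, the second term in (9) is $o(h^{-l})$. Now let $e\to0$.

*Part (2).* The limit law has $\theta=0$. The integral in (3) is continuous in $g(z,\cdot)\in L^2(\mathcal U)$. By (C7) and the approximation above, we may assume that $g$ is a fixed continuous function of $u$ with compact support in the interior of $\mathcal U$.

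Choose orthonormal complements $V_\perp\to V_{0\perp}$. Fix $t\in\mathbb R^l$ and an interior point $u$ of $\mathcal U$, and put $x=(z+ht,u)$ and $x_0=(z,u)$. In the integral defining $a_z(x)$, substitute $x'=x+bVv+V_\perp y$. Since $\Pi V_\perp=\Theta V_\perp$,
$$\frac{\Pi x'-z}h\to t+\lambda\Pi V_0v+\Gamma V_{0\perp}y.$$

The affine slice $\{x_0+V_{0\perp}y\}$ passes through the interior of $\mathcal X$, so almost none of its points lie on the boundary. By dominated convergence,
$$b^{-r}Q_b(x')\to f_S(V_0^\top x_0)\int H\rho\rho^\top,$$
where $f_S$ is the density of $S$ under the limit law and is positive at this point. Thus $b^rw(x',x)\to H^*(v)/f_S(V_0^\top x_0)$, boundedly. A second use of dominated convergence gives
$$h^lf(z)a_z(x)\to E\big[g(X)K_\lambda\{t+\Gamma(X-x_0)\}\mid S=V_0^\top x_0\big],$$
where $K_\lambda$ is formed with $V_0$.

The left side is bounded. It vanishes unless $|t|\le C$, because $|\Pi(x-x')|\le b+C\theta\le Ch$ when $w(x',x)\ne0$. So we may pass to the limit in (9).

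Put $A_\lambda(t)=E\{g(X)K_\lambda(t+\Gamma X)\mid S\}$, and note that $K_0=K$. Shift $t$ by $\Gamma X$ and use that $p$ is a function of $S$. Then $h^l$ times the second term of (9) tends to
$$\frac1{f(z)}E\Big[p(1-p)\int\{A_\lambda(t)^2-2A_0(t)A_\lambda(t)\}\,dt\;\Big|\;Z=z\Big].$$
We have $|V_0^\top\Pi^\top\omega|=|\omega|$, and $H^*$ is radial. The Fourier transform of $A_\lambda$ is therefore
$$K^{\rm ft}(\omega)\,\mu(\lambda|\omega|)\,E\{g(X)e^{\mathrm i\omega^\top\Gamma X}\mid S\}.$$
Plancherel's identity gives (3). The final assertion follows from Theorem 1. ∎

In Corollary 2, Case 1 and the case $\lambda=\infty$ follow from part (1). For finite $\lambda$, set $\Gamma=0$ in (3) and use $2\mu-\mu^2=1-(1-\mu)^2$. If $\lambda>0$, then $K_\lambda\ne K$, because $K^{\rm ft}$ is nonzero almost everywhere and $\mu$ vanishes at infinity. ∎

### B.5. Proofs of Theorem 3 and Corollary 1

Let $G_i$ be the second choice in Lemma 3. By Step 6 above, Lemma 3 and (8) hold uniformly in $(z,B)$ with probability tending to one. With such probability we also have
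$$|\hat\psi_i-\psi_i|+|\hat G_i-G_i|\le C\Delta_i\log n,\qquad|\bar q_i-p_i|\le\Delta_i,\qquad\hat\kappa_{iz}=\kappa_i\{1+O(\eta)\}.$$
By Theorem 1, $|\hat\tau(z)-\tau(Z_i)|\le\eta$ whenever $\kappa_i\ne0$. Combining these bounds with (4), Lemma 3 and the operator norm bound gives
$$\sup_{z\in\mathcal I}\frac1n\sum_j\{\hat\phi_{jz}-\phi_z(W_j)\}^2\le\eta h^{-l}.\tag{10}$$

Next, $|\phi_z|\le Ch^{-l}(1+|Y|)$ and $E\phi_z^4\le Ch^{-3l}$. Truncation at $|Y|\le C\log n$, Bernstein's inequality and a net in $z$ give $\sup_z|\mathbb P_n\phi_z^2/s_z^2-1|\le\eta$. Together with (10), this yields $\sup_z|\hat s_z/s_z-1|\le\eta$.

Take a sufficiently fine grid in $\mathcal I$ with $J\le n^C$ points. On it put $\xi_{iz}=\phi_z(W_i)/s_z$, with sample mean $\bar\xi_z$. Theorem 1 gives
$$T_n:=\sup_z\frac{\sqrt n|\hat\tau(z)-\tau(z)|}{\hat s_z}=\max_z\Big|n^{-1/2}\sum_i\xi_{iz}\Big|+o_p(\log^{-1/2}n).$$
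Similarly, (10) and the Gaussian maximal inequality give
$$T_n^*=\max_z\Big|n^{-1/2}\sum_i\zeta_i(\xi_{iz}-\bar\xi_z)\Big|+o_p(\log^{-1/2}n).$$

We apply Proposition 2.1, Corollary 4.2 and Lemma A.1 of Chernozhukov et al. (2017). Suppose that i.i.d. centred vectors in $\mathbb R^J$ have coordinates of unit variance satisfying
$$E|\xi|^3\le b_*,\quad E\xi^4\le b_*^2,\quad Ee^{|\xi|/b_*}\le2,\quad b_*^2\log^7(Jn)/n\to0.$$
Then the law of the normalized sum is within $o(1)$ of the Gaussian law with the same covariance, uniformly over rectangles. The conditional law of the centred multiplier sum is within $o_p(1)$ of it. Further, the largest absolute coordinate $T_0$ of the Gaussian vector falls in any interval of length $t$ with probability at most $Ct\sqrt{\log(2J)}$.

Here the conditions hold with $b_*=Ch^{-l/2}$, by (C3′) and (C5). Hence the distribution function of $T_n$, and the conditional one of $T_n^*$, are uniformly within $o_p(1)$ of the continuous distribution function of $T_0$.

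For any small $e>0$, it follows that $\hat c$ lies between the $(1-\varsigma-e)$ and $(1-\varsigma+e)$ quantiles of $T_0$ with probability tending to one. This proves the coverage claim. It also gives $\hat c=O_p(\sqrt{\log n})$, and hence the width. ∎

For Corollary 1, take $\delta=n^{-1/2}\log n$, or $\delta=0$ if $V$ is known. Then (C5) and (C6) hold, and $nh^{2\gamma+l}\log n\to0$. Both $b^\alpha$ and $\delta^{\alpha\wedge1}$ are polynomially smaller than $n^{-\gamma/(2\gamma+l)}$. ∎

### B.6. Proof of Proposition 1

Let $X$ be uniform on $[0,1]^k$, and let $S$ consist of $r$ coordinates of $U$. In this proof $b$ and $h$ denote the scales of the construction. Partition $[0,1]^r$ into cubes of side $b$.

Fix a nonzero smooth function $\varphi$, supported inside the unit cube, with $|\varphi|\le1$ and odd about the centre in its first coordinate. Place a rescaled copy in each cube and multiply the copies by independent uniform signs $\xi$. Call the sum $\varphi_\xi$. Let $0\le\Psi\le1$ be a smooth bump of radius $h$ around $z$, with $\Psi(z)=1$.

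Choose the scales so that $h^\gamma=b^\alpha$, and put $e=c_2b^\alpha$ for a small constant $c_2$. For $\sigma=\pm1$, let $Y(0)=0$, $Y(1)\in\{-1,1\}$, and
$$p=\frac12+\sigma e\varphi_\xi(S),\qquad m_1=\frac{\Psi(Z)\varphi_\xi(S)}{8p}.$$
By the symmetry of $\varphi$,
$$\tau=-\frac{\sigma e\Psi}8\int\frac{\varphi^2}{1/4-e^2\varphi^2}.$$
So the conditions hold, and the values of $\tau(z)$ for the two signs $\sigma$ differ by at least $ce$.

Given $X$, the three possible values of $(D,Y)$ have probabilities
$$\frac12-\sigma e\varphi_\xi,\qquad\frac14+\frac{\sigma e\varphi_\xi}2\pm\frac{\Psi\varphi_\xi}{16}.$$
These are bounded below and affine in the sign attached to the cube. Given the covariates, the two mixtures over $\xi$ factorize over the cubes.

Suppose a cube contains $m$ observations, of which $m'$ have $\Psi\ne0$. Its two factors agree if $m\le1$, by affinity. They also agree if $m'=0$, by reversing the sign of the cube. Otherwise, by convexity and subadditivity, their squared Hellinger distance is at most $Ce^2m\le2Ce^2m'(m-1)$.

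Now $E\{m'(m-1)\}\le Cn^2h^lb^{2r}$. Summing over the $b^{-r}$ cubes, the squared Hellinger distance between the mixtures is at most
$$Ce^2n^2h^lb^r=Cc_2^2\,n^2b^{2\alpha+\alpha l/\gamma+r}.$$
Take $b\asymp n^{-2/(2\alpha+\alpha l/\gamma+r)}$ and $c_2$ small. The total variation distance is then at most $1/2$, and Le Cam's lemma gives the bound. Finally, $2/(2+l/\gamma+r/\alpha)<\gamma/(2\gamma+l)$ exactly when $\alpha<r\gamma/(2\gamma+l)$. ∎
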